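\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\one{\mathbf 1}
\def\bu{\mathbf u}

\begin{document}
\title[Variable selection in case control studies]{Variable selection in case control studies\\ with collinear covariates\\ via reweighted convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bunea and Barbu (2009) studied the selection of $k^*$ true variables among $M$ candidates from $n$ cases and $n$ controls. Their consistency theorem requires correlations of order $1/k^*$ between each true variable and all others, and $k^*$ smaller than $\sqrt n$. We remove both restrictions. We keep only bounded covariates and the condition on the Hessian that they use for estimation. This condition allows exact collinearity among the irrelevant variables and puts no upper bound on any eigenvalue. When $k^*=o(\sqrt{n/\log M})$ we find the minimax signal threshold for consistent selection, including its constant. When $k^*\log (M\vee n)\le n^{1-\kappa}$, for any $\kappa>0$, we show that selection remains consistent at a signal of order $\log n\sqrt{\log(M\vee n)/n}$, the order assumed by Bunea and Barbu. Both procedures solve only convex programs.
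\end{abstract}
\maketitle

\section{Introduction}

A case-control study compares the covariates of diseased subjects with those of healthy ones. When there are many candidate risk factors, the first task is to find those that matter. In genetic applications the candidates are strongly dependent, and many are near copies of one another. We show that such dependence does not prevent exact selection, provided the true factors cannot be reproduced from the other variables.

We observe two independent samples in $\RR^M$: controls $X_1^0,\dots,X_n^0$, i.i.d.\ with density $f_0$, and cases $X_1^1,\dots,X_n^1$, i.i.d.\ with density $f_1$. The dominating measure is arbitrary. We give every covariate vector a zeroth coordinate equal to $1$. If disease status follows a logistic model with slope $\beta^*$ then, as in Prentice and Pyke (1979),
\begin{equation}\label{model}
f_1(x)=\exp(\theta^{*\prime}x)f_0(x),\qquad \theta^*=(\delta^*,\beta^*)\in\RR^{M+1},
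\end{equation}
where $f_0$ is unknown. The aim is to recover $I^*=\{j\ge1:\beta_j^*\neq0\}$, whose size $k^*\ge 1$ is also unknown. Both $M$ and the distributions may change with $n$.

Bunea and Barbu (2009, Theorem 4.1) treat the $\ell_1$ penalized likelihood. With $\bar r$ of order $\log n\sqrt{\log(M\vee n)/n}$, their theorem gives consistent selection for bounded covariates under three requirements:

\smallskip
\noindent (1) the correlations between each true variable and every other variable, both plain and weighted by the logistic variance, are $O(1/k^*)$ (their Conditions 1 and 2);

\noindent (2) $k^*\bar r\to0$;

\noindent (3) $\min_{j\in I^*}|\beta_j^*|>4\bar r$.
\smallskip

\noindent The proof goes through their Theorem 3.3, and so also uses their Condition H on the Hessian, which we recall in Section 2.

Related work concerns prospective sampling. Selection by the Lasso itself needs a restriction of the type (1); see Zhao and Yu (2006) for linear models, and Bunea (2008) and Ravikumar, Wainwright and Lafferty (2010) for sufficient conditions in logistic models. Other methods avoid (1). We refer to Loh and Wainwright (2017) and Fan, Liu, Sun and Zhang (2018) for nonconvex penalties, and to Barber and Drton (2015) for information criteria. Lee, Chae and Martin (2024) analyze a Bayesian method, with signals close to $\sqrt{\log M/n}$ and $k^{*3}\log M=o(n)$. One may also threshold a debiased Lasso, such as those of van de Geer et al.\ (2014) or Guo et al.\ (2021), whose theory needs $k^*$ below $\sqrt n$. All these alternatives replace (1) by eigenvalue bounds that involve the irrelevant variables too. Such bounds fail as soon as two irrelevant variables coincide. Under Condition H alone, the only selection guarantee we know comes from thresholding the Lasso by means of its $\ell_1$ error bound. It needs signals of order $k^*\sqrt{\log M/n}$.

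We prove the following, assuming only bounded covariates and Condition H, with constant $b$.

\smallskip
\noindent (I) If $M\to\infty$ and $k^*\sqrt{\log M/n}\to0$, selection is consistent once the signal exceeds
\[
\frac{\sqrt{\log M}+\sqrt{\log k^*}}{\sqrt{nb}}
\]
by any fixed factor larger than one. For $k^*\le M/2$, no method succeeds uniformly at a fixed factor smaller than one.

\smallskip
\noindent (II) If $k^*\log(M\vee n)\le n^{1-\kappa}$ for some $\kappa>0$, selection is consistent once the signal exceeds a constant multiple of $\bar r$.
\smallskip

\noindent Result (I) deletes (1), weakens (2) and replaces (3) by the exact threshold. Result (II) deletes (1) and nearly squares the model size allowed by (2), while (3) changes only by a constant.

Section 2 states the assumptions and deals with the sampling scheme. Sections 3 and 4 contain (I) and (II), with the procedures and the sources of the ideas in them. Section 5 concludes. The proofs are in the Appendix.

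\section{Case-control data and the design condition}

Let $\pi(u)=e^u/(1+e^u)$ and $v=\pi'=\pi(1-\pi)$. We use the following functions of $x$:
\[
u^*=\theta^{*\prime}x,\qquad p=\pi(u^*),\qquad v_*=v(u^*).
\]
Let $P$ denote expectation for a pair $(X,Y)$ in which $Y$ is a fair coin and $X$ has density $f_Y$ given $Y$. Let $P_N$ denote an average over $N$ such pairs. Put
\[
H=P[v_*XX'],\qquad |h|_H^2=h'Hh,\qquad S=I^*\cup\{0\},\qquad k=k^*+1.
\]
We write $|h|_q$ for the $\ell_q$ norm, $h_T$ for the restriction of $h$ to a set $T$, and $\one_j$ for the $j$th unit vector.

\medskip
\noindent{\it Assumption 1.} All covariates are bounded in absolute value by a constant $L\ge1$.

\medskip
\noindent{\it Condition H.} For a constant $b>0$ and all $h\in\RR^{M+1}$, $\ |h|_H^2\ge b|h_S|_2^2$.

\medskip
\noindent{\it Remark.} Bunea and Barbu impose this inequality on the sample Hessian, with probability one. Taking expectations gives our version, which is therefore weaker. Condition H survives if we append to the design any number of linear combinations of irrelevant variables. The largest eigenvalue of $H$ may be of order $M$. We do not assume that the log odds $u^*$ are bounded by a constant, or that linear forms in $X$ are sub-Gaussian at the scale of their variance.

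\begin{lemma}\label{coin}
(i) Fix $\gamma>0$ and toss at most $(2-\gamma)n$ fair coins $Y_i$. Let $X_i$ be the next unused case if $Y_i=1$, and the next unused control otherwise. With probability tending to one neither sample runs out, and the pairs $(X_i,Y_i)$ coincide with an i.i.d.\ sample from $P$. Under $P$, the conditional probability of $Y=1$ is $p(X)$.

(ii) Under Condition H, $\ b|\theta^*|_2^2\le|\theta^*|_H^2\le1$.
\end{lemma}

Both procedures begin with this randomization, and we analyze them on the i.i.d.\ sample. If a criterion has several minimizers, any measurable choice will do. If it has none, we take the zero vector.

\section{Variable selection at the exact threshold\\ and estimation of the odds ratio}

Let $\ell\ge\log M$ be a sequence tending to infinity, and put
\[
r=\sqrt{\ell/n}.
\]
When $M\to\infty$ one takes $\ell=\log M$. Fix $0<\gamma\le1/4$, and let $A$ be a sufficiently large constant depending only on $L$, $b$ and $\gamma$. Given a weight $\omega_i$ for each observation, the weighted Lasso minimizes
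\begin{equation}\label{wl}
P_N\big[\omega\{\log(1+e^{\theta'X})-Y\theta'X\}\big]+Ar\sum_{j=1}^M|\theta_j|.
\end{equation}

\noindent{\bf Variable Selection Procedure A.}
\begin{enumerate}
\item[1.] From $\lfloor\gamma n\rfloor$ pairs compute the Lasso $\wt\theta$ with unit weights, and put $\wt v=v(\wt\theta'X)$. The remaining steps use $N=\lfloor2(1-\gamma)n\rfloor$ new pairs.
\item[2.] For each $j\ge1$, let $z=z^{(j)}\in\RR^N$ minimize $P_N[\wt vz^2]$ subject to
\[
|P_N[\wt vzX]-\one_j|_\infty\le Ar,\qquad |z|_\infty\le\gamma/(Lr).
\]
Call the minimum $V_j$. Discard $j$ if there is no feasible $z$ or if $V_j>2/b$.
\item[3.] For each retained $j$, compute the Lasso $\theta^{(j)}$ with weights $1+|z_i|$, and put
\[
\check\beta_j=\theta_j^{(j)}+P_N\Big[\wt vz\,\frac{Y-\pi(\theta^{(j)\prime}X)}{v(\theta^{(j)\prime}X)}\Big].
\]
\item[4.] Let $\wh I$ consist of the retained $j$ with $|\check\beta_j|>(1+\gamma)^2\sqrt{2V_j\ell/N}$. Set $\wh\beta_j=\check\beta_j$ on $\wh I$, and $\wh\beta_j=0$ elsewhere.
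\end{enumerate}

The correction in Step 3 belongs to the debiasing methods of Zhang and Zhang (2014) and van de Geer et al.\ (2014). Step 2 adapts the program of Javanmard and Montanari (2014), and division by the fitted variance appears in Guo et al.\ (2021). Under our assumptions $z$ may be concentrated on a few observations, where an unweighted Lasso need not be accurate enough. This is the reason for refitting with weights $1+|z_i|$. Tan (2020) uses a weighted Lasso for a related purpose in the estimation of treatment effects.

For $j\in I^*$ define $\sigma_j$ by $\sigma_j^{-2}=\inf\{|h|_H^2:h_j=1\}$. If $H$ is invertible, $\sigma_j^2=(H^{-1})_{jj}$. Under our assumptions $4/L^2\le\sigma_j^2\le1/b$. For $x,x_0\in[-L,L]^M$, let $R(x)=\exp\{\beta^{*\prime}(x-x_0)\}$ be the odds ratio, and let $\wh R$ be its estimate based on $\wh\beta$.

\begin{theorem}\label{sharp}
Suppose that Assumption 1 and Condition H hold, that $k^*r\to0$, and that
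\[
|\beta_j^*|\ge(1+5\gamma)\,\sigma_j\,\frac{\sqrt\ell+\sqrt{\log k^*}}{\sqrt n}\qquad\mbox{for all }j\in I^*.
\]
Then, with probability tending to one, Procedure A gives
\[
\wh I=I^*,\qquad |\wh\beta-\beta^*|_\infty\le Cr,\qquad \sup_x|\wh R(x)/R(x)-1|\le Ck^*r,
\]
where $C$ depends only on $L$, $b$ and $\gamma$.
\end{theorem}

With $\ell=\log(M\vee n)$, requirements (2) and (3) of the Introduction imply the sparsity and signal hypotheses of Theorem \ref{sharp} for large $n$. Since $\gamma$ is arbitrary and $\sigma_j\le b^{-1/2}$, the theorem also gives the first half of (I). The next result gives the second half. Note that Condition H forces $b<1/4$ when $k^*\ge1$, because $0\in S$.

\begin{theorem}\label{lower}
Fix $0<b<1/4$ and $0<\gamma<1$. Let $M\to\infty$, $1\le k^*\le M/2$ and $k^*\log M/n\to0$. For any sequence of selectors $\wh I$, possibly randomized, there are models \eqref{model} that satisfy Assumption 1 and Condition H for large $n$, have $k^*$ non-zero coefficients, all equal to
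\[
a=(1-\gamma)\frac{\sqrt{\log M}+\sqrt{\log k^*}}{\sqrt{nb}},
\]
and for which $\PP(\wh I=I^*)\to0$.
\end{theorem}

The form of this threshold is familiar from the Gaussian sequence model; see Butucea et al.\ (2018). The models in Theorem \ref{lower} have independent covariates within each group. Thus, for a given $b$ and $k^*r\to0$, collinearity costs nothing in the minimax sense, even in the constant.

\section{Consistent variable selection\\ with nearly $n$ true variables}

In this section $0<\kappa<1$ is fixed and $\ell=\log(M\vee n)$.

\begin{theorem}\label{main}
There is a constant $C$, depending only on $L$, $b$ and $\kappa$, with the following property. If Assumption 1 and Condition H hold, and
\begin{equation}\label{range}
k^*\ell\le n^{1-\kappa},\qquad \min_{j\in I^*}|\beta_j^*|\ge C\log n\,\sqrt{\ell/n},
\end{equation}
then Procedure B below satisfies $\PP(\wh I=I^*)\to1$. It solves $O(\log n)$ convex programs and does not use $k^*$.
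\end{theorem}

\noindent{\it Remark.} By Lemma \ref{coin}(ii), Condition H and the signal condition already imply $k^*\ell=O(n/\log^2n)$. Up to a factor $n^\kappa$, the theorem therefore covers every model size compatible with its other hypotheses. By Theorem \ref{lower}, the signal condition is optimal up to a factor of order $\log n$ when $M\ge n$.

\medskip
Procedure A has a remainder of order $k^*r^2$, which exceeds the noise once $k^*r$ is large. Without a signal condition such a term is unavoidable even in linear models (Cai and Guo, 2017). We therefore build the set of variables in rounds. Put
\[
\rho=n^{-\kappa/5},\quad m=\lceil20/\kappa\rceil,\quad J=\lceil\log_2n\rceil,\quad N=\Big\lfloor\frac n{5J(m+1)^m}\Big\rfloor,
\]
\[
\lambda=C_0\sqrt{\ell\log n/N},\qquad \Lambda=C_1\lambda .
\]
The constants $C_0=C_0(L)$ and $C_1=C_1(b)$ are fixed in the proofs. We divide $n$ pairs into batches of size $N$, and use no batch twice.

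We first modify the logistic score $\pi(u)-y$. Let $[t]_a$ denote $t$ clipped to $[-a,a]$, and let $w(u)=1+|u|/8$. Given preliminary estimates $\bu=(u_0,\dots,u_m)$ of the log odds, set $\bar u=u-[u-u_0]_\rho$ and
\begin{align*}
Q(u,\bu)&=\sum_{s=2}^m\frac{\pi^{(s)}(\bar u)}{s!}\Big\{\prod_{i=1}^s[u_i-\bar u]_\rho-(u-\bar u)^s\Big\},\\
\Psi(y,u;\bu)&=w(\bar u)\{\pi(u)+Q(u,\bu)-y\}.
\end{align*}
Near $u_0$, the term $Q$ replaces the nonlinear part of the Taylor expansion of $\pi$ by products of independent estimates. This way of reducing bias is known in functional estimation; see Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). The factor $w$ makes the loss grow quadratically on the wrong side. Weighted scores of this kind correspond to the proper composite losses studied by Reid and Williamson (2010). The clipping preserves convexity, as the next lemma shows.

\begin{lemma}\label{convex}
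For large $n$ and all $y$ and $\bu$, the function $\Psi(y,\cdot\,;\bu)$ is increasing. Moreover, there is an absolute constant $c_0>0$ such that, for $|u-u^*|\le1$ and all $t$,
\begin{equation}\label{growth}
t\{\Psi(y,u+t;\bu)-\Psi(y,u;\bu)\}\ge c_0\big\{v_*(t^2\wedge1)+|p-y|\,((1-2y)t-1)_+^2\big\}.
\end{equation}
\end{lemma}

Let $T\ni0$ be a set of coordinates. Let $D$ be a diagonal matrix with entries $\mu_j>0$ on $T\setminus\{0\}$ and zero elsewhere.

\medskip
\noindent{\bf The fit of depth $d$ for $(T,D)$.} The fit of depth $0$ is the zero vector. For $d\ge1$, compute $m+1$ independent fits $\theta^0,\dots,\theta^m$ of depth $d-1$, and put $\bu(x)=(\theta^{0\prime}x,\dots,\theta^{m\prime}x)$. Take a new batch and a new standard Gaussian vector $Z\in\RR^{M+1}$. The fit of depth $d$ minimizes the convex function
\[
F(\theta)=P_N\Big[\int_0^{\theta'X}\!\Psi(Y,u;\bu(X))\,du\Big]+\frac12\theta'D\theta+\frac{Z'D^{1/2}\theta}{\sqrt N}+\lambda\sum_{j\notin T}|\theta_j| .
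\]
A fit of depth $m$ uses at most $(m+1)^m$ batches.

\medskip
\noindent{\bf Variable Selection Procedure B.} Start from $T_0=\{0\}$. For $t=0,\dots,J-1$:
\begin{enumerate}
\item[1.] Each $j\in T_t\setminus\{0\}$ carries a scale $a_j>0$. Put $\mu_j=2^{-t}\lambda/a_j$.
\item[2.] Compute five independent fits of depth $m$ for $(T_t,D)$. Let $\wh a_j$ be the distance from $0$ to the smallest interval containing their five $j$th coordinates.
\item[3.] Let $T_{t+1}=\{0\}\cup\{j\ge1:\wh a_j\ge\Lambda/2\}$. A new member of this set gets the scale $\wh a_j$, and an old member gets $a_j\wedge\wh a_j$.
\end{enumerate}
Return $\wh I=T_J\setminus\{0\}$.

\medskip
Releasing large coefficients from the $\ell_1$ penalty is the idea of multi-stage convex relaxation (Zhang, 2013). The weights $1/a_j$ are those of iteratively reweighted least squares (Daubechies et al., 2010). The difficulty here is that Condition H gives no control of an irrelevant variable once it has been released. The ridge term supplies this control. It is halved in each round, so its bias disappears. We show that the total scale of the irrelevant members of $T_t$ falls at the same rate. Hence $\sum_{j\in T_t\setminus S}1/\mu_j$ stays of order $k$ in expectation, however singular $H$ is. The analysis of one round is the following.

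\begin{proposition}\label{round}
Suppose that Assumption 1 and Condition H hold and that $k^*\ell\le n^{1-\kappa}$. Let $T$, $D$ and $\eta\in[n^{-2},5\lambda\sqrt k]$ be non-random, with
\begin{equation}\label{adm}
\frac kb+\sum_{j\in T\setminus S}\frac1{\mu_j}\le K:=k\log^3n,\qquad |D\theta^*|_2+2\lambda\sqrt{|S\setminus T|}\le\eta .
\end{equation}
Then the fit of depth $m$ can be written as $\theta^*+\zeta+e$, with $\zeta$ supported on $T$, so that the following hold uniformly over such $T$, $D$ and $\eta$.

(i) With probability $1-O(\rho^{1/4})$, and for a constant $C_2=C_2(b)$,
\[
|e|_H^2+e'De\le C_2\eta^2,\qquad \lambda|e_{T^c}|_1\le C_2\eta^2,\qquad \max_{j\in I^*}|\zeta_j|\le\lambda/\sqrt b .
\]

(ii) $\PP(\zeta_j>0)$ and $\PP(\zeta_j<0)$ tend to $1/2$, uniformly in $j\in T$.
\end{proposition}

For an irrelevant $j\in T$ the noise $\zeta_j$ can be much larger than $\Lambda$. Part (ii) still lets us remove such a variable, because the five fits are likely to disagree on its sign. The Gaussian term in $F$ is included only to ensure (ii).

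\section{Conclusions}

\noindent 1. For bounded covariates, the condition that Bunea and Barbu (2009) use for estimation also suffices for exact variable selection. No coherence condition and no further eigenvalue condition is needed.

\smallskip
\noindent 2. For $k^*=o(\sqrt{n/\log M})$, and $k^*\le M/2$, the minimax signal threshold is $(\sqrt{\log M}+\sqrt{\log k^*})/\sqrt{nb}$. Selection remains possible for $k^*\log(M\vee n)\le n^{1-\kappa}$, at a logarithmically larger signal.

\smallskip
\noindent 3. We do not know whether the factor $\log n$ in Theorem \ref{main} can be removed under Condition H alone. The constant in that theorem grows rapidly as $\kappa\to0$, and we do not propose Procedure B for use at moderate sample sizes. Both procedures take $L$ and $b$ as known.

\section*{Appendix}

Throughout, $n$ is large. The letter $C$ denotes constants that depend at most on $L$, $b$, $\gamma$ and $\kappa$, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable. We use the elementary bounds
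\[
v(u+t)\le e^{|t|}v(u),\qquad v(u)\le e^{-|u|},\qquad |\pi^{(s)}|\le Cv\quad(1\le s\le m+1).
\]
We also use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorems 2.10 and 2.3). If the $W_i$ are independent and centered, and $\sum\EE|W_i|^s\le s!\,Vc^{s-2}/2$ for all $s\ge2$, then for $x>0$ and $q\ge2$,
\[
\PP\Big(\Big|\sum W_i\Big|\ge\sqrt{2Vx}+cx\Big)\le2e^{-x},\qquad \Big\|\sum W_i\Big\|_q\le C(\sqrt{qV}+qc),
\]
with $C$ absolute. If $|W_i|\le B$, one can take $V=\sum\EE W_i^2$ and $c=B/3$.

\bigskip
\noindent{\bf Proof of Lemma \ref{coin}.} Extend both samples to infinite i.i.d.\ sequences. Given the coins, the $X_i$ are then independent with densities $f_{Y_i}$, so the pairs are i.i.d.\ from $P$. By the law of large numbers, the probability that an added observation is used tends to zero. By \eqref{model}, $f_1/(f_0+f_1)=p$. For (ii), note that $v(u)=1/(2+2\cosh u)\le1/(4+u^2)$. Hence $|\theta^*|_H^2=P[v(u^*)u^{*2}]\le1$. $\blacksquare$

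\bigskip
\noindent{\bf Proof of Theorem \ref{sharp}.} We begin with a weighted version of the usual Lasso argument, as in van de Geer (2008).

\medskip
\noindent{\it Fact 1.} Suppose that all $\omega_i\ge1$, that $|P_N[\omega(Y-p)X]|_\infty\le Ar/2$, and that the entries of $P_N[v_*XX']-H$ are at most $Ar$ in absolute value. Then \eqref{wl} has a minimizer, and every minimizer $\theta^*+h$ satisfies
\begin{equation}\label{lasso}
|h|_1\le Ckr,\qquad P_N[\omega v_*(h'X)^2]\le Ckr^2 .
\end{equation}

\noindent{\it Proof of Fact 1.} Let $\mathcal C$ be the closed convex set of those $h$ for which \eqref{wl} is no larger at $\theta^*+h$ than at $\theta^*$. Take $h\in\mathcal C$ with $|h|_1\le1/L$, and put $U=P_N[\omega v_*(h'X)^2]$. Since $|h'X|\le1$, Taylor's formula gives
\[
U/6+Ar|h|_1/2\le2Ar|h_S|_1\le2Ar\sqrt k\,|h_S|_2 .
\]
Thus $|h|_1\le4\sqrt k|h_S|_2$, and $U\ge|h|_H^2-Ar|h|_1^2\ge b|h_S|_2^2/2$ because $kr\to0$. Substituting this in the display gives \eqref{lasso}. As $Ckr<1/L$ and $0\in\mathcal C$, convexity shows that $\mathcal C$ has no point with $|h|_1\ge1/L$. This proves the fact.

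\medskip
All the events below have probability tending to one. We use $M\le e^\ell$ in the union bounds.

\medskip
\noindent{\it The preliminary fit.} Apply Bernstein's inequality with $x=3\ell$. For $A$ large, the hypotheses of Fact 1 hold on the first sample with unit weights, and the hypothesis on the Hessian holds on the second sample. In particular $\wt v/v_*=1+O(kr)$, uniformly in $x$.

\medskip
\noindent{\it True variables are retained.} Let $j\in I^*$. By Condition H, $\one_j$ is orthogonal to the kernel of $H$. With $H^+$ the pseudo-inverse, the function $\varphi(x)=x'H^+\one_j$ therefore satisfies $P[v_*\varphi X]=\one_j$ and $P[v_*\varphi^2]=\sigma_j^2$. Let $\bar\varphi=\varphi\,1\{|\varphi|\le\gamma_1/r\}$, where $\gamma_1\le\gamma/(2L)$ is a small constant. Then
\[
|P[v_*\bar\varphi X]-\one_j|_\infty\le L\sigma_j^2r/\gamma_1 .
\]
Bernstein's inequality with $x=3\ell$ gives, for all $j\in I^*$ at once,
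\[
|(P_N-P)[v_*\bar\varphi X]|_\infty\le Cr,\qquad P_N[v_*\bar\varphi^2]\le\sigma_j^2+3\gamma_1\sigma_j+\gamma_1^2 ,
\]
with $C$ independent of $A$. Choose $\gamma_1$ so that the last bound is at most $(1+\gamma/2)\sigma_j^2$, and then choose $A$ large. The vector with entries $z_i=(v_*\bar\varphi/\wt v)(X_i)$ is feasible in Step 2. Hence $V_j\le(1+\gamma)\sigma_j^2\le2/b$, and $j$ is retained.

\medskip
\noindent{\it Expansion of $\check\beta_j$.} We now condition on the first sample and on the covariates of the second. The vectors $z^{(j)}$ are then fixed, and the $Y_i$ are independent with means $p(X_i)$. For retained $j$, the weights $\omega=1+|z|$ satisfy $P_N[v_*\omega^2]\le C$ and $|\omega|_\infty\le C/r$, with $C$ independent of $A$. By Bernstein's inequality and Fact 1, $h=\theta^{(j)}-\theta^*$ satisfies \eqref{lasso} for all retained $j$ at once.

Put $z^*=\wt vz/v_*$ and $\wh u=u^*+h'X$. Then
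\begin{align*}
\check\beta_j-\beta_j^*-P_N[z^*(Y-p)]
&=\big\{h_j-P_N[\wt vz\,h'X]\big\}
+P_N\Big[\wt vz\Big\{h'X+\frac{p-\pi(\wh u)}{v(\wh u)}\Big\}\Big]\\
&\quad+P_N\Big[z^*(Y-p)\Big\{\frac{v_*}{v(\wh u)}-1\Big\}\Big].
\end{align*}
In absolute value, the first term on the right is at most $Ar|h|_1$. By Taylor's formula at $\wh u$, the second is at most $CP_N[|z|v_*(h'X)^2]$. Both are $O(kr^2)$ by \eqref{lasso}. For the third, the identity $1/v(u)=2+e^u+e^{-u}$ gives
\[
\frac{v_*}{v(\wh u)}-1=\sum_{s\ge1}\chi_s\frac{(h'X)^s}{s!},\qquad \chi_s=p^2+(-1)^s(1-p)^2\in[-1,1].
\]
Apply Bernstein's inequality with $x=4s\ell$. Since $\sum_{s\ge1}M(M+1)^se^{-4s\ell}\to0$, we have
\[
\big|P_N[z^*(Y-p)\chi_s\,\Pi]\big|\le CsL^sr
\]
for all retained $j$, all $s\ge1$ and all products $\Pi$ of $s$ coordinates of $X$. The third term is thus at most $Cr\sum_s s(L|h|_1)^s/s!=O(kr^2)$. Altogether, uniformly over retained $j$,
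\begin{equation}\label{expand}
\check\beta_j-\beta_j^*=P_N[z^*(Y-p)]+o(r).
\end{equation}

\noindent{\it Thresholding.} The constraint in Step 2 and the Cauchy-Schwarz inequality give $(1-Ar)^2\le V_jL^2/4$, so $V_j\ge L^{-2}$. Also $P_N[v_*z^{*2}]=(1+o(1))V_j$ and $|z^*|_\infty\le2\gamma/(Lr)$. For $x\le2\ell$ we have $2\gamma x/(3LrN)\le(2\gamma/3)\sqrt{2V_jx/N}$, because $N\ge n$. Therefore
\[
\PP\Big(|P_N[z^*(Y-p)]|>(1+\gamma)\sqrt{2V_jx/N}\Big)\le2e^{-x}.
\]
Take $x=(1+\gamma)\ell$ for $j\notin I^*$. By \eqref{expand} and a union bound, no such $j$ is selected. Take $x=\log k^*+\sqrt\ell$ for $j\in I^*$. Then, for all these $j$,
\[
|\check\beta_j-\beta_j^*|\le(1+\gamma)\sqrt{2V_j\log k^*/N}+o(r).
\]
Since $V_j\le(1+\gamma)\sigma_j^2$ and $(1+\gamma)^{5/2}(1-\gamma)^{-1/2}<1+5\gamma$, every $j\in I^*$ is selected. The same display gives $|\wh\beta-\beta^*|_\infty\le Cr$. It follows that $|\log(\wh R/R)|\le2LCk^*r\to0$, which gives the last claim. $\blacksquare$

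\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.} Choose $s\in(2\sqrt b,1]$ such that $(1-\gamma)s/(2\sqrt b)=1-2\gamma'$ with $\gamma'>0$. For a set $I$ of size $k^*$, let $\beta^*$ equal $a$ on $I$ and zero elsewhere. Let $f_y$ be proportional to $\exp\{(y-1/2)\beta^{*\prime}x\}$ on $\{-s,s\}^M$. Then \eqref{model} holds with $\delta^*=0$, and Assumption 1 holds.

Under each $f_y$ the coordinates are independent and bounded, and their mean vector has Euclidean norm at most $a\sqrt{k^*}\to0$. Hence $\|h'X\|_4\le C|h|_2$ and $\|u^*\|_4\to0$. Under $P$ the covariates are centered, so $P(h'X)^2\ge(s^2-o(1))|h|_2^2$. Using $v(u)\ge1/4-u^2/16$ and the Cauchy-Schwarz inequality, we get $|h|_H^2\ge(s^2/4-o(1))|h|_2^2$. This gives Condition H.

Draw $I$ uniformly at random, and let $U_j=\sum_{i=1}^n(X_{ij}^1-X_{ij}^0)/(s\sqrt{2n})$. The posterior probability of $I$ is a strictly increasing function of $\sum_{j\in I}U_j$. The average success probability of any selector is therefore at most
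\begin{equation}\label{bayes}
\PP\Big(\min_{j\in I}U_j\ge\max_{j\notin I}U_j\Big).
\end{equation}
Given $I$, the $U_j$ are independent normalized sums of $2n$ i.i.d.\ signs. They are centered for $j\notin I$, while for $j\in I$
\[
\EE U_j=\sqrt{2n}\tanh(as/2)\le(1-2\gamma')\big(\sqrt{2\log M}+\sqrt{2\log k^*}\big).
\]
By Stirling's formula, each tail of $U_j-\EE U_j$ beyond $x$ has probability $\exp\{-(1+o(1))x^2/2\}$ when $x\to\infty$ and $x=o(\sqrt n)$. Hence, with probability tending to one,
\begin{align*}
\max_{j\notin I}U_j&\ge(1-\gamma')\sqrt{2\log M},\\
\min_{j\in I}(U_j-\EE U_j)&\le-(1-\gamma')\sqrt{2\log k^*}+(\log M)^{1/4}.
\end{align*}
Along subsequences on which $k^*$ is bounded, the second bound follows instead from Chebyshev's inequality. So \eqref{bayes} tends to zero. Some $I$ does no better than the average. $\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma \ref{convex}.} The point $\bar u$ is within $\rho$ of $u$ and is $1$-Lipschitz in each of $u$ and $u_0$. Every product in $Q$ has at least two factors bounded by $\rho$. Hence $Q$ is locally Lipschitz and, almost everywhere in each argument,
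\begin{equation}\label{Q}
|Q|\le C\rho^2v(u),\qquad |\partial_uQ|+\sum_{i=0}^m|\partial_{u_i}Q|\le C\rho\,v(u).
\end{equation}
Since $\Psi(1,u;\bu)=-\Psi(0,-u;-\bu)$, it is enough to treat $y=0$. Put $\wt\pi=\pi+Q$. Then $\wt\pi=\pi+O(\rho^2v)$, $\wt\pi'=(1+O(\rho))v$ and
\[
\partial_u\Psi=w(\bar u)\wt\pi'+w'(\bar u)\,\wt\pi\,1\{|u-u_0|>\rho\}.
\]
For $u\le1$ this is at least $\wt\pi'-\wt\pi/8\ge\pi(u)/8$, because $1-\pi(1)>1/4$. For $u>1$ we have $w'(\bar u)=1/8$, and the derivative is at least $v(u)/2+\pi(u)1\{|u-u_0|>\rho\}/8$.

Thus $\partial_u\Psi\ge v(u)/8$ almost everywhere. This gives monotonicity, and bounds the left side of \eqref{growth} from below by an absolute multiple of $v_*(t^2\wedge1)$. Also $\partial_u\Psi\ge\pi(u)/8$ outside an interval of length $2\rho$. Since $\pi$ is increasing, for $t\ge1$ the left side of \eqref{growth} is at least $\pi(u)t^2/16\ge pt^2/48$. Averaging the two bounds gives \eqref{growth}. $\blacksquare$

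\bigskip
\noindent{\bf Proof of Proposition \ref{round}.} We call an event {\it likely} if its probability is $1-O(\rho^{1/4})$. Put
\[
G=H+D,\quad |h|_G^2=h'Gh,\quad |a|_{G^{-1}}^2=a_T'(G_{TT})^{-1}a_T,\quad \tau=\lambda\rho^{-1/2}.
\]
Condition H, \eqref{adm} and the Cauchy-Schwarz inequality give the first relation below. The assumption $k^*\ell\le n^{1-\kappa}$ gives the second.
\begin{equation}\label{lev}
|h_T|_1\le\sqrt K\,|h|_G\ \mbox{ for all }h\in\RR^{M+1},\qquad \lambda\sqrt K=o(\rho^2).
\end{equation}
In particular $G_{TT}$ is invertible and $|x|_{G^{-1}}\le L\sqrt K$ for every covariate vector $x$. For $j\in S$, Condition H gives $|\one_j|_{G^{-1}}\le b^{-1/2}$.

We need one uniform deviation bound. Its proof is the argument of Rudelson and Vershynin (2008).

\medskip
\noindent{\it Fact 2.} Let $g(x,y,t)$ be $1$-Lipschitz in $t$ and vanish at $t=0$. Suppose that $g_h=g(X,Y,h'X)$ satisfies $Pg_h^2\le2|h|_H^2$. For each non-random $\varepsilon>0$ it is likely that
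\[
\Omega:=\sup\big\{|(P_N-P)g_h^2|:\ |h|_H\le\varepsilon,\ \tau|h|_1\le\varepsilon\big\}\le\varepsilon^2/\log n .
\]

\noindent{\it Proof of Fact 2.} Let $B=L\varepsilon/\tau$, and use the distance $\max_i|(h-\bar h)'X_i|$. Each $h$ in the index set is the mean of a random vector with values in $\{0,\pm(\varepsilon/\tau)\one_j\}$. Let $0<s\le B$. By Hoeffding's inequality, some average of $\lceil C(B/s)^2\log n\rceil$ such vectors is within distance $s$ of $h$. The metric entropy at scale $s$ is therefore at most $C(B/s)^2\ell\log n$.

The $L_2(P_N)$ distance between $g_h^2$ and $g_{\bar h}^2$ is at most $2(2\varepsilon^2+\Omega)^{1/2}$ times the distance between $h$ and $\bar h$. Symmetrization and Dudley's entropy integral, cut off below $s=B/N$, give
\[
\EE\Omega\le C(2\varepsilon^2+\EE\Omega)^{1/2}B\sqrt{\ell/N}\,\log^{3/2}n\le C(2\varepsilon^2+\EE\Omega)^{1/2}\varepsilon\rho^{1/2}\log n .
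\]
So $\EE\Omega\le C\varepsilon^2\rho^{1/2}\log n$, and Markov's inequality proves the fact.

\medskip
Let $c_1=\min(c_0/2,1/8)$ and $C'=2/(c_1\sqrt b)$. Define $\varepsilon_0=1$ and $\varepsilon_d=\rho^{1/2}\varepsilon_{d-1}+C'\eta$. Then $n^{-2}\le\varepsilon_d\le2\rho^{1/2}$ for $d\ge1$. Moreover $\varepsilon_m\le3C'\eta$, because $\rho^{m/2}\le n^{-2}$.

We prove by induction that a fit of depth $d\le m$ equals $\theta^*+\zeta+e$, where $\zeta$ is supported on $T$ and is a function of the random variables used by that fit, and where
\begin{align}
&\|a'\zeta\|_q\le C_*\sqrt{q\log n/N}\;|a|_{G^{-1}}\quad\mbox{for all non-random $a$ and $q\in\{2,\ell\}$},\label{noise}\\
&\mbox{it is likely that }|e|_H\le\varepsilon_d.\label{err}
\end{align}
Here $C_*\ge1$ is an absolute constant, fixed in Step 2, and we take $C_0=\exp(2)LC_*$. For $d=0$ take $\zeta=0$ and use Lemma \ref{coin}(ii). Now let $d\ge1$, and write $\theta^i=\theta^*+\zeta^i+e^i$ for the $m+1$ independent fits of depth $d-1$.

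\medskip
\noindent{\it Step 1. Construction of $\zeta$.} Put $t_i=[\zeta^{i\prime}x]_{\rho^2}$ and $\bu^\circ=(u^*+t_0,\dots,u^*+t_m)$. If $|t|\le\rho^2$, no clipping is active in $Q(u^*+t,\bu^\circ)$, and $\bar u=u^*+t_0$. Expand both $\pi(u^*+t)$ and $p$ at $u^*+t_0$ to order $m$, and use
\[
\prod_{i=1}^s(t_i-t_0)=(-t_0)^s+\sum_{i=1}^st_i(-t_0)^{s-i}\prod_{1\le i'<i}(t_{i'}-t_0).
\]
We obtain
\begin{equation}\label{taylor}
\pi(u^*+t)+Q(u^*+t,\bu^\circ)=p+v(u^*+t_0)\,t+\sum_{i=1}^m\phi_it_i+O(\rho^{m+1}v_*).
\end{equation}
Here $\phi_i$ is a function of $u^*,t_0,\dots,t_{i-1}$ only, and $|\phi_i|\le C\rho v_*$. Define
\begin{gather*}
\omega=w\big(u^*-[u^*-\theta^{0\prime}x]_\rho\big),\qquad \alpha=\omega\,v(u^*+t_0),\qquad
\xi=\omega\Big(p-y+\sum_{i=1}^m\phi_i\,\zeta^{i\prime}x\Big),\\
\Gamma=P_N[\alpha XX']+D,\qquad W=P_N[\xi X]+N^{-1/2}D^{1/2}Z .
\end{gather*}
We have $1\le\omega\le2+|u^*|/8$. Treating $|u^*|\le8\log n$ and its complement separately, we get, for all $s\ge1$ and with $C$ absolute,
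\begin{equation}\label{weights}
\begin{gathered}
v_*/2\le\omega v_*/2\le\alpha\le\min\{1,\ C(v_*\log n+n^{-4})\},\\
\omega^sv_*\le2(2\log n)^{s-1}\alpha+Cs!\,n^{-4}.
\end{gathered}
\end{equation}

Let $\mathcal E$ be the event in Fact 2 for $g=\sqrt{v_*}\,t$ and $\varepsilon=1$. It is likely, and it depends only on the covariates of the new batch. On $\mathcal E$, homogeneity, \eqref{lev} and \eqref{weights} give
\begin{equation}\label{gram}
G_{TT}/4\preceq\Gamma_{TT}\preceq C\log n\;G_{TT}.
\end{equation}
On $\mathcal E$ let $\zeta_T=-(\Gamma_{TT})^{-1}W_T$ and $\zeta_{T^c}=0$. Off $\mathcal E$ let $\zeta=0$. Put $\Xi=W+\Gamma\zeta$, so that $\Xi_T=0$ on $\mathcal E$.

\medskip
\noindent{\it Step 2. Control of the noise.} Condition on the covariates of the new batch, assumed to lie in $\mathcal E$, and on the variables used by $\theta^0$. This fixes $\omega$, $\alpha$ and $\Gamma$. Let $h$ be fixed, with
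\begin{equation}\label{test}
h'\Gamma h\le1,\qquad |h|_1\le3\sqrt K .
\end{equation}
Write $h'W=W_1+W_2$, where
\begin{gather*}
W_1=P_N[\omega(p-Y)h'X]+N^{-1/2}h'D^{1/2}Z,\\
W_2=\sum_{i=1}^mb_i'\zeta^i,\qquad b_i=P_N[\omega\phi_i(h'X)X].
\end{gather*}
By \eqref{weights}, the first term of $W_1$ meets the conditions of Bernstein's inequality with $V$ an absolute multiple of $\log n/N$ and $c=6L\sqrt K\log n/N$. Since $\ell K\log n=o(N)$, there is an absolute constant $C_*$ such that $\|W_1\|_q\le(C_*/4)\sqrt{q\log n/N}$ for $q\in\{2,\ell\}$.

Next, $\omega|\phi_i|\le C\rho\alpha$. The Cauchy-Schwarz inequality and \eqref{gram} give $|b_i|_{G^{-1}}\le C\rho\sqrt{\log n}$. Under our conditioning $b_i$ depends only on $\zeta^1,\dots,\zeta^{i-1}$, so it is independent of $\zeta^i$. The induction hypothesis \eqref{noise} now yields
\begin{equation}\label{W}
\|W_2\|_q\le C\rho\log n\sqrt{q/N},\qquad \|h'W\|_q\le(C_*/2)\sqrt{q\log n/N}.
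\end{equation}
We draw three consequences.

(a) Take $h$ supported on $T$, proportional to $(\Gamma_{TT})^{-1}a_T$, with $h'\Gamma h=1$. It satisfies \eqref{test}, by \eqref{lev} and \eqref{gram}. Since $a_T'(\Gamma_{TT})^{-1}a_T\le4|a|_{G^{-1}}^2$, we get \eqref{noise} for $\zeta$, even conditionally. Markov's inequality with $q=\ell$ makes it likely that $\max_{j\in I^*}|\zeta_j|\le\lambda/\sqrt b$. By \eqref{lev}, it also makes it likely that
\begin{equation}\label{small}
|\zeta'X|\le\rho^2\ \mbox{ and }\ \max_{0\le i\le m}|\zeta^{i\prime}X|\le\rho^2\quad\mbox{at every point of the batch}.
\end{equation}

(b) Let $j\notin T$. Then $\Xi_j=(\one_j-\bar h)'W$, where $\bar h$ is the $\Gamma$-orthogonal projection of $\one_j$ on the vectors supported on $T$. Both $\bar h$ and $\one_j-\bar h$ have $\Gamma$-seminorm at most $\Gamma_{jj}^{1/2}\le L$. So $(\one_j-\bar h)/L$ satisfies \eqref{test}. By \eqref{W} and the choice of $C_0$, $\PP(|\Xi_j|>\lambda/2)\le\exp(-2\ell)$. Hence it is likely that $|\Xi|_\infty\le\lambda/2$.

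(c) Take $a=\one_j$ in (a), with $j\in T$. Then $\zeta_j$ is a negative multiple of $W_1+W_2$. The variable $W_1$ is the sum of a centered Gaussian and $N$ independent centered terms. Its variance is at least $1/(2N)$, because $\omega^2v_*\ge\alpha/2$. By \eqref{weights}, the third absolute moments of the $N$ terms add up to at most $CN^{-2}\sqrt K\log^2n=o(N^{-3/2})$. Also $\|W_2\|_2=o(N^{-1/2})$. Lyapunov's central limit theorem proves (ii), with the stated uniformity.

\medskip
\noindent{\it Step 3. The score at $\theta^*+\zeta$.} We work on $\mathcal E$ and on the likely events of (a) and (b). Put $u^\circ=u^*+\zeta'X$ and $E=1\wedge\sum_{i=0}^m|e^{i\prime}X|$. We claim that, at the points of the batch,
\begin{equation}\label{score}
\Psi(Y,u^\circ;\bu(X))=\xi+\alpha\,\zeta'X+\Delta,\qquad |\Delta|\le C\rho\log n\;E\,|p-Y|+Cn^{-4}.
\end{equation}

Consider first the factor $w(\bar u)$ in $\Psi$. If $|e^{0\prime}X|\le\rho/2$, then $u^*$ and $u^\circ$ are both within $\rho$ of $\theta^{0\prime}X$, and $w(\bar u)=\omega$. Otherwise $|w(\bar u)-\omega|\le\rho^2\le2\rho E$. The other factor in $\Psi$ is at most $C|p-Y|$ in absolute value, by \eqref{Q} and $v_*\le|p-Y|$. So replacing $w(\bar u)$ by $\omega$ changes $\Psi$ by at most $C\rho E|p-Y|$.

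By \eqref{small}, $t_i=\zeta^{i\prime}X$, so the entries of $\bu(X)-\bu^\circ$ are the $e^{i\prime}X$. Then \eqref{Q} gives $|Q(u^\circ,\bu(X))-Q(u^\circ,\bu^\circ)|\le C\rho v_*E$. Now \eqref{taylor}, \eqref{weights} and $\rho^m\le n^{-4}$ prove \eqref{score}.

The conditional mean of $|p-Y|$ is $2v_*$, and the batch is independent of the $e^i$. By \eqref{err} at depth $d-1$ and Markov's inequality, it is likely that
\begin{equation}\label{E}
P_N[\,|p-Y|E^2]\le\rho^{-1/2}\varepsilon_{d-1}^2 .
\end{equation}

\noindent{\it Step 4. Control of $e$.} Write $\varepsilon=\varepsilon_d$, and let
\[
\mathcal B=\{h:\ |h|_G\le\varepsilon,\ \tau|h|_1\le\varepsilon\}.
\]
This is a compact convex neighborhood of zero. We apply Fact 2 twice. First take $g=\sqrt{|p-y|}\,t$. With \eqref{score}, \eqref{E} and the Cauchy-Schwarz inequality, it is likely that, uniformly on $\mathcal B$,
\[
|P_N[\Delta\,h'X]|\le C\rho^{3/4}\log n\;\varepsilon_{d-1}\varepsilon+Cn^{-3}\varepsilon=o(\varepsilon^2).
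\]
Next let $g$ be the square root of the expression in braces on the right of \eqref{growth}. It is $1$-Lipschitz in $t$. The conditional mean of $g^2$ given $X$ is $v_*\{t^2\wedge1+(|t|-1)_+^2\}$, which lies between $v_*t^2/2$ and $v_*t^2$. So it is likely that, uniformly on $\mathcal B$,
\[
P_N\big[h'X\{\Psi(Y,u^\circ+h'X;\bu(X))-\Psi(Y,u^\circ;\bu(X))\}\big]\ge c_1|h|_H^2-o(\varepsilon^2).
\]

Let $h\in\mathcal B$, and let $\nabla$ be any subgradient of $F$ at $\theta^*+\zeta+h$. The vector $\theta^*+\zeta$ vanishes outside $S\cup T$. Hence the $\ell_1$ penalty contributes at least $\lambda|h_{T^c}|_1-2\lambda|h_{S\setminus T}|_1$ to $\nabla'h$. By \eqref{score} and the last two displays,
\[
\nabla'h\ge c_1|h|_G^2+\Xi'h+h'D\theta^*+\lambda|h_{T^c}|_1-2\lambda|h_{S\setminus T}|_1-o(\varepsilon^2).
\]
We have $|\Xi'h|\le\lambda|h_{T^c}|_1/2$. By \eqref{adm} and Condition H,
\[
|h'D\theta^*|+2\lambda|h_{S\setminus T}|_1\le\eta|h_S|_2\le\eta\varepsilon/\sqrt b\le c_1\varepsilon^2/2 .
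\]
Therefore
\begin{equation}\label{ray}
\nabla'h\ge c_1|h|_G^2+\tfrac12\lambda|h_{T^c}|_1-\tfrac34c_1\varepsilon^2 .
\end{equation}

The right side is positive on the boundary of $\mathcal B$. This is clear if $|h|_G=\varepsilon$. If $\tau|h|_1=\varepsilon$, then \eqref{lev} gives $\tau|h_T|_1\le\varepsilon/2$, and so $\lambda|h_{T^c}|_1/2\ge\rho^{1/2}\varepsilon/4\ge\varepsilon^2/8\ge c_1\varepsilon^2$. By convexity, $F$ increases strictly along every ray from $\theta^*+\zeta$ once the ray leaves $\theta^*+\zeta+\mathcal B$. Thus $F$ has a minimizer, and every minimizer is $\theta^*+\zeta+e$ with $e\in\mathcal B$. In particular $|e|_G\le\varepsilon_d$, which completes the induction.

Finally, \eqref{ray} with $h=e$ and $\nabla=0$ gives $\lambda|e_{T^c}|_1\le\varepsilon_d^2$. Taking $d=m$ proves (i), with $C_2=9C'^2$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.} Put $C_3=125C_2$, and choose
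\[
C_1=\max\big\{4/\sqrt b,\ 8\sqrt{C_3/b},\ 12C_3\big\}.
\]
Since $N$ is of order $n/\log n$, we can choose $C$ in \eqref{range} so that $\min_{j\in I^*}|\beta_j^*|\ge\Lambda$.

Let $\eta_t=5\cdot2^{-t}\lambda\sqrt k$, which is at least $n^{-2}$ for $t<J$. Let $\mathcal G_t$ be the event that, in every round $s<t$, condition \eqref{adm} held with $\eta=\eta_s$ and all five fits satisfied the bounds of Proposition \ref{round}(i). Let $B_t=\sum_{j\in T_t\setminus S}a_j$, with the scales in force at the start of round $t$. We show by induction that
\begin{gather}
|S\setminus T_t|\le4^{-t}k\quad\mbox{and}\quad\sum_{j\in I^*\cap T_t}(\beta_j^*/a_j)^2\le6k\quad\mbox{on }\mathcal G_t,\label{inv1}\\
\EE[B_t1_{\mathcal G_t}]\le2^{-t}k\Lambda.\label{inv2}
\end{gather}
Both statements are clear for $t=0$. Assume them for some $t<J$.

On $\mathcal G_t$, \eqref{inv1} gives the second part of \eqref{adm}, since $\sqrt6+2<5$. We have $\sum_{j\in T_t\setminus S}1/\mu_j=2^tB_t/\lambda$, so the first part holds when $B_t\le2^{-t}k\Lambda\log^2n$. Round $t$ uses new data, so Proposition \ref{round} applies conditionally on the past. With \eqref{inv2} and Markov's inequality, this gives
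\begin{equation}\label{fail}
\PP(\mathcal G_t\setminus\mathcal G_{t+1})\le\log^{-2}n+O(\rho^{1/4}).
\end{equation}
Let $\bar e_j^{\,t}$ be the largest of the five values of $|e_j|$ in round $t$. On $\mathcal G_{t+1}$,
\begin{equation}\label{three}
\max\Big\{b\,|\bar e_S^{\,t}|_2^2,\ \sum_j\mu_j(\bar e_j^{\,t})^2,\ \lambda|\bar e_{T_t^c}^{\,t}|_1\Big\}\le C_34^{-t}k\lambda^2 .
\end{equation}
In particular $|\bar e_S^{\,t}|_2^2\le4^{-t}k\Lambda^2/64$.

\medskip
\noindent{\it Control of the true variables.} On $\mathcal G_{t+1}$, every $j\in I^*$ has $\wh a_j\ge|\beta_j^*|-\Lambda/4-\bar e_j^{\,t}$. So $j\notin T_{t+1}$ implies $\bar e_j^{\,t}>\Lambda/4$, which happens for at most $4^{-t-1}k$ indices.

The scale of any $j\in I^*\cap T_{t+1}$ is the value of $\wh a_j$ in some round $s\le t$, and this value is at least $\Lambda/2$. Hence $|\beta_j^*|/a_j\le3/2+2\bar e_j^{\,s}/\Lambda$, and
\[
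\sum_{j\in I^*\cap T_{t+1}}(\beta_j^*/a_j)^2\le\frac{9k}2+\frac8{\Lambda^2}\sum_{s\le t}|\bar e_S^{\,s}|_2^2\le6k .
\]
This proves \eqref{inv1} for $t+1$.

\medskip
\noindent{\it Control of the irrelevant variables.} If $j\notin S\cup T_t$, then $\zeta_j=0$ in all five fits, and $\wh a_j\le\bar e_j^{\,t}$. For $j\in T_t\setminus S$, let $\mathcal F_j$ be the event that the five values of $\zeta_j$ are all positive or all negative. When \eqref{adm} holds, Proposition \ref{round}(ii) shows that the conditional probability of $\mathcal F_j$ given the past is $1/16+o(1)\le1/8$. Off $\mathcal F_j$ we again have $\wh a_j\le\bar e_j^{\,t}$. Therefore
\[
a_j\wedge\wh a_j\le a_j1_{\mathcal F_j}+\bar e_j^{\,t}\le a_j\big(1_{\mathcal F_j}+\tfrac18\big)+2(\bar e_j^{\,t})^2/a_j .
\]
Sum over $j$, and use $1/a_j=2^t\mu_j/\lambda$ and \eqref{three}. We get
\[
\EE[B_{t+1}1_{\mathcal G_{t+1}}]\le\tfrac14\EE[B_t1_{\mathcal G_t}]+3C_32^{-t}k\lambda\le2^{-t-1}k\Lambda,
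\]
which is \eqref{inv2} for $t+1$.

\medskip
By \eqref{fail}, $\PP(\mathcal G_J)\to1$. On $\mathcal G_J$ we have $|S\setminus T_J|\le k/n^2<1$, so $I^*\subseteq\wh I$. Every scale is at least $\Lambda/2$, so \eqref{inv2} gives
\[
\PP\big(\mathcal G_J\cap\{\wh I\not\subseteq I^*\}\big)\le2^{1-J}k\le2k/n\longrightarrow0 .
\]
Hence $\PP(\wh I=I^*)\to1$. $\blacksquare$

\end{document}
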